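# A Note on the Subdivision of Plants Needed for Efficiency Prices

Claude

*Autonomous unpublished manuscript*

**1.** Let $n$ plants be placed on $n$ locations. Plant $k$ earns $c_{ki}\ge0$ at location $i$ and delivers $a_{kl}\ge0$ tons of a commodity $kl$ to plant $l$. Carrying a ton from $i$ to $j$ costs $b_{ij}$, and we assume throughout that $b$ is a metric. [Beckmann and Koopmans] showed that the best assignment cannot in general be sustained by prices, because divisible plants would do better by mixing. In their example each plant is spread evenly, so prices return once every plant is cut into $n$ equal parts. How many parts may be needed in general?

Cutting each plant and location into $N$ equal parts is, apart from scale, the same as forming the *$N$-fold economy*. This has $N$ copies of each plant and $N$ lots at each location, and any copy of $l$ may buy from any copy of $k$. An assignment is a doubly stochastic matrix $x$ with $Nx$ integral, where $x_{ki}$ is the share of the copies of $k$ placed at $i$. For $a_{kl}>0$, the shipments of commodity $kl$ are $Na_{kl}f^{kl}_{ij}$, where $f^{kl}\ge0$ and

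$$\sum_j\big(f^{kl}_{ji}-f^{kl}_{ij}\big)=x_{li}-x_{ki}. \tag{1}$$

Plant rents $p_k$, location rents $r_i$ and commodity prices $q^{kl}_i$ are *efficiency prices* if

$$c_{ki}-p_k-r_i+\sum_l\big(a_{kl}q^{kl}_i-a_{lk}q^{lk}_i\big)\le0,\quad\text{with equality if }x_{ki}>0, \tag{2}$$

$$q^{kl}_j-q^{kl}_i\le b_{ij},\quad\text{with equality if }f^{kl}_{ij}>0. \tag{3}$$

For $N=1$ these are conditions (5) and (6) of [Beckmann and Koopmans].

**Problem 1.** Find the least $N$, denoted $\nu$, for which some assignment of the $N$-fold economy has efficiency prices.

We shall prove the following.

- The largest value of $\nu$ for $n$ plants is $n^{(1/2+o(1))n^2}$. This order is reached with equal flows, Euclidean distances in the plane and suitable revenues (Theorem 2).
- For locations on a line, the largest value lies between $(n-1)^{n-1}$ and $n^{n-1}$ (Theorem 1).
- If only a fixed group of plants trades, the largest value is bounded, polynomial or exponential in $n$. The cycles in the pattern of trade decide which (Theorem 3).

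The failure of prices is developed in [Koopmans and Beckmann] and, for homogeneous space, in [Starrett]. [Heffley] and [Hamilton] showed that differences among locations can restore prices. Replication is a familiar remedy for indivisibility, giving approximate equilibria [Starr] and, along suitable multiples, nonempty cores [Kaneko and Wooders]. I know of no earlier estimate of the multiple required here, beyond the value $n$ implicit in the original example.

Mathematically the question concerns the denominators of a linear program. Without the capacities of the locations, this is the labeling relaxation of [Chekuri, Khanna, Naor and Zosin]. Related programs are known to encode arbitrary linear equations, and hence to have exponentially large denominators [De Loera and Onn; Průša and Werner]. We also encode equations. To reach the exact exponent, however, nearly all the $n^2$ shares must be put to work, in equations with $n^{1-o(1)}$ terms each. The ill-conditioned equations that we encode are those of [Alon and Vu]. Theorem 3 is in the spirit of the classification of multiflow problems by fractionality [Hirai].

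**2.** Write $x_k$ for row $k$ of $x$, and $z(S)$ for $\sum_{i\in S}z_i$. Call $q\in\mathbb R^n$ *admissible* if $|q_i-q_j|\le b_{ij}$ for all $i,j$. By duality, the least cost of meeting net demands $z$ with sum zero is

$$T(z)=\max\{q\cdot z:\ q\text{ admissible}\}.$$

A maximizing $q$ will be called *optimal for $z$*. An admissible $q$ is optimal exactly when $z$ can be met using only routes with $q_j-q_i=b_{ij}$. For perfectly divisible plants we have

**Problem 2.** Find the maximum $F^*$, over doubly stochastic $x$, of

$$F(x)=\sum_{k,i}c_{ki}x_{ki}-\sum_{k,l}a_{kl}\,T(x_l-x_k).$$

If prices satisfy only the inequalities in (2) and (3), some plants or carriers may operate at a loss. The *subsidy* required by an assignment is their least possible total loss, over all shipments and all such prices.

**Lemma 1.** An assignment $x$ of the $N$-fold economy requires the subsidy $N(F^*-F(x))$. Hence that economy has efficiency prices if and only if Problem 2 has a solution with $Nx$ integral.

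*Proof.* When the losses are added, the payments for commodities cancel by (1). The total is $N$ times

$$\sum_kp_k+\sum_ir_i-\Big(\sum c_{ki}x_{ki}-\sum a_{kl}b_{ij}f^{kl}_{ij}\Big).$$

The largest value of the bracket over shipments is $F(x)$. The inequalities in (2) and (3) are the dual constraints of Problem 2, written as a linear program in $x$ and $f$. So the least value of $\sum p_k+\sum r_i$ is $F^*$. ∎

Since $T(z)=T(-z)$, only the sums $a_{kl}+a_{lk}$ matter. We therefore take $a_{kl}=0$ for $k\ge l$, and say that $k$ and $l$ *trade* if $a_{kl}+a_{lk}>0$.

Let $x$ be an extreme point of the set of solutions of Problem 2, and fix any cheapest shipments for it. For each trading pair, let $\mathcal P_{kl}$ be the partition of the locations into the connected components of the routes in use.

**Lemma 2.** This $x$ is the only real matrix $x'$ satisfying

$$\sum_ix'_{ki}=1,\qquad\sum_kx'_{ki}=1,\qquad x'_{ki}=0\ \text{ wherever }x_{ki}=0, \tag{4}$$

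$$x'_k(S)=x'_l(S)\quad\text{for every trading pair and every }S\in\mathcal P_{kl}. \tag{5}$$

*Proof.* By (1), $x$ satisfies these equations. Let $\delta$ solve the homogeneous system. Then $\delta_l-\delta_k$ sums to zero on each component, so it can be met by signed shipments $\varphi^{kl}$ on the routes in use. For small $\varepsilon$, both points $(x\pm\varepsilon\delta,\ f\pm\varepsilon\varphi)$ are feasible. Their midpoint is optimal and the objective is linear, so both are optimal. Since $x$ is extreme, $\delta=0$. ∎

Each equation has at most $2n$ nonzero coefficients, all $\pm1$. Choose $n^2$ independent equations and apply Cramer's rule and Hadamard's inequality. For all real data we obtain

$$\nu\le(2n)^{n^2/2}. \tag{6}$$

Moreover, the extreme solutions lie in a finite set depending only on $n$, and $F$ is continuous in the data. Thus *a unique solution of Problem 2 remains the unique solution under all sufficiently small changes of the data*. The examples below all have unique solutions.

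**3.** For lower bounds we need a converse of Lemma 2. Fix the flows, the distances and any doubly stochastic $x$. Call a set $S$ of locations a *separate market* for the trading pair $k,l$ if some $q$ optimal for $x_l-x_k$ satisfies

$$|q_i-q_j|<b_{ij}\qquad\text{for all }i\in S,\ j\notin S.$$

In economic terms, it does not pay to ship the commodity into or out of $S$, and its price level in $S$ is free to move a little. Indeed $q\pm\varepsilon1_S$ are both admissible for small $\varepsilon$. Hence both are optimal, and $x_k(S)=x_l(S)$.

Call $x$ *rigid* if it is the only real matrix $x'$ that satisfies (4) and has $x'_k(S)=x'_l(S)$ for all these separate markets. Its *denominator* is the least $N$ with $Nx$ integral.

**Lemma 3.** If $x$ is rigid, there are revenues for which it is the unique solution of Problem 2. Efficiency prices then exist exactly when $N$ is a multiple of its denominator.

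Suppose in addition that $a_{kl}=n$ for all $k<l$ and $b_{ij}\in\{2,3\}$ for $i\ne j$. Then the revenues can be integers between $0$ and $6n^2$, and such that for any other $N$ every assignment requires a subsidy of at least $1$.

*Proof.* For a trading pair, the optimal $q$ with $q_1=0$ form a face of the polytope of admissible vectors with $q_1=0$. This face has dimension less than $n$. Choose $n$ of its vertices, with repetitions allowed, that span it affinely, and let $q^{kl}$ be their mean. With $K$ large enough to make the revenues nonnegative, put

$$c_{ki}=K+\sum_l\big(a_{lk}q^{lk}_i-a_{kl}q^{kl}_i\big)-\begin{cases}1&\text{if }x_{ki}=0,\\0&\text{otherwise.}\end{cases}$$

For every doubly stochastic $x'$,

$$nK-F(x')=\sum_{x_{ki}=0}x'_{ki}+\sum_{k,l}a_{kl}\big[T(x'_l-x'_k)-q^{kl}\cdot(x'_l-x'_k)\big]. \tag{7}$$

All terms on the right are nonnegative, and all vanish at $x'=x$.

Let $x'\ne x$. By rigidity, either the first sum is positive, or $z'=x'_l-x'_k$ has $z'(S)\ne0$ for some separate market of some pair. In the second case $q\cdot z'$ is not constant on the face. Its values at the $n$ chosen vertices are then not all equal, and $T(z')$ is at least the largest of them. So the bracket is positive. This proves uniqueness, and Lemma 1 applies.

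Under the additional assumptions the vertices are integral, since they are defined by integral bounds on differences. Their entries lie in $[-3,3]$, so $K=3n^2$ gives revenues as stated. Let $Nx'$ be integral. A positive first sum in (7) is then at least $1/N$. The $n$ values of $q\cdot z'$ are multiples of $1/N$, so if they are unequal, their maximum exceeds their mean by at least $1/(nN)$. In either case $N(F^*-F(x'))\ge1$. ∎

**4.** A simple arrangement already requires far more than $n$ parts, in every Euclidean geography.

**Theorem 1.** Let the locations be any $n\ge3$ distinct points of a Euclidean space, and let some plant trade with all the others. Then there are revenues for which $\nu=(n-1)^{n-1}$. If the locations lie on a line, then $\nu\le n^{n-1}$ for all flows and revenues.

*Proof.* Let plant $n$ trade with all the others. Number the points $P_1,\dots,P_n$ in the order of a linear function that takes distinct values on them. No other location then lies on a segment $P_kP_{k+1}$. Put $v_0=0$ and define $v=(v_1,\dots,v_n)$ by

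$$(n-1)v_i+v_{i-1}=1\quad(i<n),\qquad nv_n+v_{n-1}=1. \tag{8}$$

These numbers are positive, and adding the equations shows that their sum is $1$. With $e_i$ the unit vectors, set

$$x_n=v,\qquad x_k=v+v_k(e_{k+1}-e_k)\quad(k<n).$$

Thus plant $k$ imitates plant $n$, except that it moves its share at $k$ to $k+1$. By (8), $x$ is doubly stochastic.

The vector $q_i=(b_{ik}-b_{i,k+1})/2$ is admissible and is optimal for $x_k-x_n$. If $q_j-q_i=b_{ij}$ with $i\ne j$, then $P_i$ lies on the segment $P_kP_j$ and $P_j$ lies on the segment $P_iP_{k+1}$. Both then lie on $P_kP_{k+1}$, so $(i,j)=(k,k+1)$. Every other location is therefore by itself a separate market for the pair $k,n$.

These markets, the zero at $(k,k)$ and the row sums force any solution $x'$ to have the displayed form for some vector $v'$. The column sums then give (8) for $v'$. So $x$ is rigid. By induction, $v_i$ has denominator exactly $(n-1)^i$ for $i<n$, while $v_n=1-\sum_{i<n}v_i$. Lemma 3 gives the first assertion.

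On a line, cheapest shipments can be made between neighbors only, so the sets in (5) may be taken to be intervals. Use the cumulative shares $X_k(i)=\sum_{j\le i}x'_{kj}$ as unknowns. The column sums become

$$\sum_kX_k(i)=i,\qquad i=1,\dots,n-1.$$

The other equations of (4) and (5) amount to identifying unknowns or setting them equal to $0$ or $1$. After these substitutions, the remaining unknowns are determined by at most $n-1$ equations. In each, the coefficients are nonnegative integers with sum at most $n$. The determinant is therefore at most $n^{n-1}$ in absolute value. ∎

The two bounds differ by a factor less than $e$.

**5.** In the plane, separate markets can interlace much more freely. Consider a *town* consisting of $m$ inner locations, numbered $1,\dots,m$, and two gates $g,g'$. Suppose that supplies entering at $g'$ exactly cover the deficits within the town, while its surpluses exactly cover the demand at $g$. The surplus locations may then form one market and the deficit locations another, however the two are interspersed.

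For a set $S$ of inner locations, write $S'$ for the other inner locations of that town. Say that $t$ disjoint towns form a *system* if, for every $S\subseteq\{1,\dots,m\}$, there are prices $q$ on their locations such that in each town

$$q_g-q_i=b_{ig}\quad(i\in S),\qquad q_i-q_{g'}=b_{ig'}\quad(i\in S'), \tag{9}$$

and every other pair of distinct locations of the towns has a price difference strictly smaller than its distance. Call the metric *strict* if $b_{ij}<b_{ih}+b_{hj}$ for all distinct $h,i,j$. We shall use two examples.

*The plane.* Put $D=4m^2$. Place the inner locations at $(0,1),\dots,(0,m)$ and the gates at $(\pm D,0)$. Take $t$ translates of this town at mutual distances at least $3D$, and allow every point to be displaced by up to $1/100$.

Set $q_g=D-\frac14=-q_{g'}$ and define the inner prices by (9). The distance from an inner location to a gate lies between $D-0.02$ and $D+0.145$. Hence $-0.4<q_i<0$ on $S$ and $0<q_i<0.4$ on $S'$. The pairs not occurring in (9) compare as follows.

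| Pair | Price difference at most | Distance at least |
|---|---|---|
| two inner locations of a town | $0.8$ | $0.98$ |
| an inner location and the other gate | $D-0.25$ | $D-0.02$ |
| the two gates of a town | $2D-0.5$ | $2D-0.02$ |
| locations in different towns | $2D$ | $3D-0.02$ |

So the towns form a system. The displacements, and any further locations, can be chosen with no three points collinear. The metric is then strict.

*Two distances.* Put distance $2$ between each inner location and the gates of its town, and distance $3$ between all other pairs. This metric is strict. The prices $0$ on $S\cup\{g'\}$ and $2$ on $S'\cup\{g\}$ show that the towns form a system.

**Lemma 4.** Let the metric be strict and contain a system of towns. Let $k,l$ trade, and put $z=x_l-x_k$.

(a) If $z_i=0$, then $\{i\}$ is a separate market.

(b) Suppose that $z$ vanishes outside the towns and that, in each town, $z\le0$ on $S$, $z\ge0$ on $S'$, and $z(S\cup\{g\})=z(S'\cup\{g'\})=0$. Then $S\cup\{g\}$ and $S'\cup\{g'\}$ are separate markets in each town.

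*Proof.* Let $q$ be admissible on a set of locations not containing $i$. Strictness gives

$$\max_j(q_j-b_{ij})<\min_j(q_j+b_{ij}).$$

So $q$ extends to $i$ with all the new inequalities strict. For (a), take any optimal $q$ and reset $q_i$ in this way, which leaves $q\cdot z$ unchanged.

For (b), extend the prices in (9) to the remaining locations one at a time. The demands $z$ can be met by shipping from $S$ to $g$ and from $g'$ to $S'$, so these prices are optimal. ∎

**6.** Let $\chi(d)$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix of zeros and ones. The theorem of [Alon and Vu], which builds on [Håstad], states that

$$\chi(d)=d^{(1/2+o(1))d}. \tag{10}$$

Suppose that $\chi(m-2)>1$. Take a matrix $M$ attaining this value in column $j$ of its inverse, and consider the equations

$$M\xi+\eta e_j=0,\qquad \sum_i\xi_i+\eta+\zeta=0$$

in the $m$ unknowns $(\xi,\eta,\zeta)$. Their solutions form a line. On it, some coordinate is at least $\chi(m-2)$ times as large as $\eta$ in absolute value. Number a largest coordinate first and $\eta$ second. We obtain a family $\mathcal S$ of $m-2$ subsets of $\{1,\dots,m\}$ such that the solutions of

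$$u(S)=u(S')=0\qquad(S\in\mathcal S) \tag{11}$$

are the multiples of one vector $u$, with

$$u_1=1=\max_i|u_i|,\qquad u_2=\rho,\qquad 0<|\rho|\le1/\chi(m-2).$$

Let $\tilde u$ and $\tilde{\mathcal S}$ result from interchanging the indices $1$ and $2$. We shall make a long succession of plants obey these equations in every town. Each passes on to the next a deviation $\rho$ times the one it received.

**Lemma 5.** Let all pairs of plants trade. Let the metric be strict and contain a system of $t$ towns with $m$ inner locations each, where $\chi(m-2)>1$. If $w\ge2$ is even and $3m+3t+w\le n$, there is a rigid matrix with denominator at least $\chi(m-2)^{wt}$.

*Proof.* We first give each plant $k$ a vector $y_k$ of deviations, with sum zero. Entries not mentioned are zero. Put $\lambda_j=(-\rho^w)^{j-1}$.

- The *base plant*, denoted $0$, has $y_0=0$.
- There is a *gauge plant* for each set $S$ that belongs to $\mathcal S\cup\tilde{\mathcal S}$ or is a singleton. In every town it has $-1$ on $S$, $+1$ on $S'$, $|S|$ at $g$, and $-|S'|$ at $g'$.
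- There are *relay plants* $h=1,\dots,w$. On the inner locations of town $j$, relay $h$ has $\lambda_j\rho^{h-1}u$ if $h$ is odd, and $\lambda_j\rho^{h-1}\tilde u$ if $h$ is even.
- There are three kinds of *link plants*. For each town, one has $+1$ at location $1$ and $-1$ at location $2$. For each $j<t$, one has $+1$ at location $1$ of town $j$ and $-1$ at location $2$ of town $j+1$. For each $j<t$, one has $-\lambda_{j+1}$ at location $1$ of town $j$ and $\lambda_{j+1}$ at location $1$ of town $j+1$.

This uses at most $3m+3t+w$ plants. Any others have $y_k=0$. Let $\bar y_i$ be the mean of column $i$, and put

$$x_{ki}=\frac1n+\theta_0\,(y_{ki}-\bar y_i),$$

with $\theta_0>0$ as large as nonnegativity permits. Then $x$ is doubly stochastic, it has a zero entry, and $x_l-x_k=\theta_0(y_l-y_k)$.

Lemma 4(b) applies to every gauge paired with the base plant. It also applies to a gauge from $\mathcal S$ paired with an odd relay, and to a gauge from $\tilde{\mathcal S}$ paired with an even relay. In these cases the sums vanish by (11), and the signs are right because no relay entry exceeds $1$ in absolute value.

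To prove rigidity, let $x'$ satisfy (4) and the equations of all separate markets, and put $y'_k=x'_k-x'_0$. Each $y'_k$ has sum zero. By Lemma 4(a),

$$y_{ki}=y_{li}\quad\text{implies}\quad y'_{ki}=y'_{li}. \tag{12}$$

In particular, $y'$ vanishes wherever $y$ does.

*The gauges.* Fix a town. By (12), the entries of $y$ equal to $-1$ at inner location $i$ become a common number $-\alpha_i$ in $y'$. Those equal to $+1$ become a common number $\beta_i$. The two markets of gauge $\{i\}$ with the base plant show that its gate entries in $y'$ are

$$\alpha_i\qquad\text{and}\qquad-\sum_{i'\ne i}\beta_{i'}.$$

In $y$ these entries are $1$ and $-(m-1)$, whatever $i$ is. So (12) gives $\alpha_i=\alpha$ and $\beta_i=\beta$ throughout the town.

The zero sum of the first kind of link gives $\alpha=\beta$. The second kind shows that this number has one value $\theta$ in all towns. The markets with the base plant now fix all gate entries. Hence $y'_k=\theta y_k$ for every gauge.

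*The relays.* A relay has zero gate entries. Its markets with the gauges therefore impose (11), or the interchanged system, on its entries in each town. So in town $j$, relay $h$ has $y'_h=\theta_{hj}y_h$ for some number $\theta_{hj}$.

Relay $1$ agrees with gauge $\{2\}$ at location $1$ of town $1$, so $\theta_{11}=\theta$. In town $j$, relays $h$ and $h+1$ share the nonzero entry $\lambda_j\rho^h$, at location $2$ if $h$ is odd and at location $1$ if $h$ is even. So $\theta_{h+1,j}=\theta_{hj}$.

The third kind of link agrees with relay $w$ at location $1$ of town $j$, since $\lambda_j\rho^w=-\lambda_{j+1}$. It agrees with relay $1$ at location $1$ of town $j+1$. Its zero sum gives $\theta_{1,j+1}=\theta_{wj}$. Thus all $\theta_{hj}$ equal $\theta$.

Every nonzero entry of a link is shared with a gauge or a relay, so $y'=\theta y$ throughout. The column sums give $x'_{ki}=1/n+\theta(y_{ki}-\bar y_i)$, and the zero entry of $x$ gives $\theta=\theta_0$. Hence $x$ is rigid.

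Finally, $\theta_0\le1$, because it is the difference between two shares. At location $1$ of town $t$, the shares of relay $w$ and the base plant differ by $\theta_0|\rho|^{wt}>0$. If $Nx$ is integral, this difference is at least $1/N$. ∎

**Theorem 2.** For all data with $n$ plants, $\nu\le(2n)^{n^2/2}$. As $n\to\infty$, there are data of each of the following kinds with

$$\nu\ge n^{(1/2-o(1))n^2}.$$

(a) $a_{kl}=1$ for all $k<l$, and the $b_{ij}$ are Euclidean distances in the plane.

(b) $a_{kl}=n$ for all $k<l$, every distance is $2$ or $3$, and the revenues are integers between $0$ and $6n^2$. Unless $\nu$ divides $N$, every assignment of the $N$-fold economy requires a subsidy of at least $1$.

In both cases $\nu$ is unaffected by sufficiently small changes of the data.

*Proof.* The upper bound is (6). For the lower bound take $m=\lfloor n/\log n\rfloor$ and $t=\lfloor n/(m+2)\rfloor$. Let $w$ be the largest even integer not exceeding $n-3m-3t$. Then $wt(m-2)=(1-o(1))n^2$ and $\log(m-2)=(1-o(1))\log n$. Apply Lemma 5 and (10) to the two examples of section 5, and then Lemma 3. Stability was shown at the end of section 2. ∎

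Part (b) shows that the size of $\nu$ is not inherited from large numbers in the data, and that the total subsidy does not fade away as $N$ grows. The subsidy *per plant* does tend to zero. Indeed, if $x$ is optimal, $Nx$ can be rounded to an integral matrix with the same row and column sums, each entry changing by less than $1$. The resulting loss is bounded independently of $N$.

A somewhat weaker bound needs no specially designed geography.

**Corollary.** There is a constant $\gamma>0$ with the following property. Let all pairs of plants trade, and let the locations be independent uniform points in a square. With probability tending to $1$, there are revenues for which $\nu\ge2^{\gamma n^2}$.

*Proof.* Fix $m$ with $\chi(m-2)\ge2$, and divide the square into $\lfloor\sqrt n\rfloor^2$ equal cells. In the middle of each, draw a copy of the plane town, scaled by a small fixed multiple of the side of the cell so that the towns are separated as in section 5. Around each of its $m+2$ points draw the disc of permitted displacements.

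Each disc has probability of order $1/n$. So the chance that all discs of a cell contain locations is bounded away from zero. Moving one location changes the number of such cells by at most $1$, and by the Efron–Stein inequality this number has variance $O(n)$. With probability tending to $1$ we therefore have a system of $t=\lfloor\gamma'n\rfloor$ towns, for a constant $0<\gamma'\le1/12$. Almost surely no three locations are collinear. Apply Lemma 5 with $w\ge n/2$, and then Lemma 3. ∎

**7.** Suppose now that trade is confined to a group of $s$ plants, the *traders*. Let $H$ be the graph on these plants, without isolated vertices, whose edges are the trading pairs. Let $\nu_H(n)$ be the largest value of $\nu$ over all data with $n$ plants and this pattern of trade, all metrics being allowed.

**Theorem 3.** Let $n\ge2s$.

(a) If $H$ has no cycle, then $\nu_H(n)\le(4s)^{2s}$.

(b) If $H$ has a cycle, but no component has more than one, then $\lfloor n/s\rfloor\le\nu_H(n)\le(2sn)^{2s}$.

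(c) If some component has more than one cycle, then $2^{\lfloor n/(2s)\rfloor}\le\nu_H(n)\le(s+1)^{sn/2}$.

The upper bounds hold for all $n\ge s$.

*Proof of the upper bounds.* Take $x$ as in Lemma 2. We first eliminate the plants that do not trade. Form a bipartite graph $\Gamma$ on those plants and all locations, joining $k$ to $i$ if $x_{ki}>0$. It is a forest, since alternating signs on a cycle would solve the homogeneous form of (4) and (5). By removing leaves in succession, we see that any common denominator of the traders' shares is also one for the remaining shares.

On the locations of a component of $\Gamma$, the traders' shares add up to an integer, namely the number of its locations less the number of its plants. This integer is positive for at most $s$ components. Call these equations, together with the traders' $s$ row sums, the *totals*.

Let $V$ be the space of arrays on the traders' positive entries that satisfy (5). The totals single out the traders' part of $x$ within $V$. For suppose $\delta\in V$ has all totals zero. Its column sums add to zero over each component of $\Gamma$, so they can be cancelled by signed entries on the edges of $\Gamma$ having zero row sums. Lemma 2 then gives $\delta=0$. In particular, $\dim V\le2s$.

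There are at most $sn$ unknown shares of traders. Each occurs, with coefficient $\pm1$, in two totals and in at most $s-1$ equations (5). Hadamard's inequality, applied to columns, gives the bound in (c).

For (a) and (b), suppose $V$ has a basis of integral arrays, each with sum of absolute values at most $L$. Express $\dim V$ independent totals in this basis. Every column of the resulting integral matrix has absolute sum at most $2L$. Hence

$$\nu\le(2L)^{2s}. \tag{13}$$

We construct such a basis for each component of $H$. In a tree, begin with one plant and the unit vectors on its positive entries. In a component with one cycle, begin with the plants of the cycle, in cyclic order. Regard each positive entry of such a plant as an arc. It runs from the set containing its location in the partition of the preceding pair, to the corresponding set for the following pair. Equations (5) then express conservation of flow, and their solutions have a basis with entries $0,\pm1$.

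Now add the other plants one at a time, each new plant $l$ being adjacent to just one earlier plant $k$. In every $S\in\mathcal P_{kl}$ with $x_l(S)>0$, choose a location $i_S$ with $x_{l\,i_S}>0$. Extend each existing basis array $\delta$ by placing $\delta_k(S)$ at $(l,i_S)$. For every other positive entry $(l,i)$ with $i\in S$, add a basis array with $+1$ at $(l,i)$ and $-1$ at $(l,i_S)$. This gives a basis for the enlarged system.

A row added by extension has absolute sum no greater than that of row $k$. So every row has absolute sum at most $2$ in a tree, and at most $n$ in a component with one cycle. Taking $L=2s$ and $L=sn$ in (13) gives the upper bounds in (a) and (b).

*Proof of the lower bounds.* Choose a component with a cycle in case (b), or with more than one in case (c). Give each of its plants $k$ its own $m$ locations $(k,1),\dots,(k,m)$, where $sm\le n$. Let all these plants have the same shares $v_1,\dots,v_m$ on their own locations. Place every other trader wholly at a location of its own. Fill the remaining capacity with the plants that do not trade, using a vertex of the resulting transportation polytope. Once the chosen component is determined, (4) determines all these other shares.

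To each edge $kl$ of the component attach two partitions $(I_h)$ and $(J_h)$ of $\{1,\dots,m\}$ with

$$v(I_h)=v(J_h)\quad\text{for all }h. \tag{14}$$

Put distance $2$ between $(k,i)$ and $(l,j)$ when $i\in I_h$ and $j\in J_h$ for some $h$. Let all other distances be $3$. The prices $0$ at the locations of $k$, $2$ at those of $l$, and $1$ elsewhere are optimal for $x_l-x_k$. They show that each set $(\{k\}\times I_h)\cup(\{l\}\times J_h)$ is a separate market.

On a spanning tree, and on any edge not used below, take $I_h=J_h=\{h\}$. This forces all plants of the component to have the same shares. So $x$ is rigid whenever (14) and $\sum v_i=1$ determine $v$.

In case (b), take $m=\lfloor n/s\rfloor$. On the edge outside the tree, match $\{h\}$ with $\{h+1\}$ cyclically. The only solution is $v_i=1/m$.

In case (c), there are at least two edges outside the tree. Take $m=2d$ with $d=\lfloor n/(2s)\rfloor$, and name the indices $1,\dots,d,\bar1,\dots,\bar d$. On one edge, match $\{h\}$ with $\{\bar h\}$ and $\{\bar h\}$ with $\{h\}$. On the other, match $\{h,\bar h\}$ with $\{h+1\}$ for $h<d$, and match $\{d,\bar d\}$ with $\{1,\bar1,\dots,\bar d\}$. The only solution is

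$$v_h=v_{\bar h}=\frac{2^{h-1}}{2^{d+1}-2},$$

whose denominator is at least $2^d$. Lemma 3 completes both cases. ∎

For a star with $s=n$, Theorem 1 shows that the order $s^{O(s)}$ in (a) cannot be improved. The travelling salesman's pattern, a single cycle through all $n$ plants, needs at most $(2n^2)^{2n}$ parts. Four plants linked by five trading pairs can already need exponentially many. A subdivision bounded independently of the number of locations thus suffices, for all metrics and revenues, exactly when the pattern of trade contains no cycle.
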